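\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\mcl}[1]{\mathcal{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\diag}{diag}

\title{Short Proofs for Universal Kernel Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A kernel learning method needs two guarantees: its kernels should be able to approximate any continuous function, and its algorithm should find a nearly optimal kernel quickly. Talitckii, Colbert and Peet state both for kernels parameterized by positive matrices. In this paper, we give a short proof of their universality theorem for Tessellated kernels, at full strength. One integration shows that the reproducing kernel Hilbert space contains every polynomial multiple of a fixed positive function, and the Weierstrass theorem finishes the argument. We then show that their $O(1/t)$ convergence theorem is false in the generality stated: on a problem with five samples, the Frank-Wolfe algorithm stalls at a non-optimal kernel. Finally, a single inequality recovers the $O(1/t)$ rate under a nondegeneracy hypothesis, and gives an $O(\log t/t)$ rate for every problem when the line search is replaced by a fixed schedule.
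\end{abstract}

\noindent\textbf{Keywords:} kernel learning, universal kernels, Tessellated kernels, Frank-Wolfe algorithm

\section{Introduction}

A support vector machine selects its classifier or predictor from the Reproducing Kernel Hilbert Space (RKHS) of a kernel. If the kernel is \emph{universal}, this space is dense in the continuous functions, so no continuous target is ruled out in advance \citep{steinwart}. When the kernel is itself learned from data, we want this property throughout a convex family of kernels, together with an efficient way to search the family.

The Tessellated kernels of \citet{colbert} were designed for this purpose. They generalize a Sobolev kernel and depend linearly on a positive matrix $P$. \citet{tcp}, referred to below as TCP, proposed a Frank-Wolfe algorithm for optimizing $P$, and supported the method with two theorems. Their Theorem~15 says that a Tessellated kernel is universal whenever $P$ is positive definite. Their Theorem~10 says that, for any family of kernels parameterized by positive matrices, the error of the algorithm after $t$ iterations is $O(1/t)$.

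The proof of universality in TCP has several stages. First, a product of one-dimensional kernels is split off from the given kernel. Next, each factor is shown to be universal, using the triangle functions of \citet{colbert} and a Schauder basis. An inequality for products and the Weierstrass theorem then lead from one variable to several. Finally, a result on sums of kernels restores the part that was removed. The third stage can be replaced by a citation, since tensor products of universal kernels are universal \citep{szabo}, but the other stages remain. Alternatively, one can characterize universality through signed measures \citep{sriperumbudur}. That route needs the Hahn-Banach and Riesz theorems, and a uniqueness theorem for distribution functions.

Our main purpose is to prove the universality theorem without any of these reductions (Section~\ref{sec:universal}). The idea is to pair the feature map with a vector containing $P^{-1}$. This cancels $P$ and leaves an integral over a box, which a mixed derivative inverts. The proof treats all dimensions, degrees and matrices at once, and uses only dominated convergence, the fundamental theorem of calculus and the Weierstrass theorem. The link between box integrals and mixed derivatives is classical, as it describes the RKHS of the Brownian sheet \citep[see, e.g.,][for two variables]{hwang}. The use of the indicator feature and of polynomial approximation is already present in TCP. Our contribution is to connect these directly.

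We also examine the convergence theorem (Section~\ref{sec:fw}). Here we cannot give a proof at full strength, because the statement admits a counterexample. It is known that Frank-Wolfe methods can fail on nonsmooth objectives \citep{nesterov}, and that singular matrices need special care in the related algorithms of optimal design \citep{atwood}. We show that failure occurs for the objective, starting point and line search of TCP. We then prove two corrected statements, neither of which needs Danskin's theorem or a minimax theorem. The accelerated algorithm in Appendix~B of TCP is not considered here.

\section{Notation}

Inequalities between vectors hold coordinatewise, and $[a,b]:=\{x\in\R^n: a\le x\le b\}$. We set $\mathbf I(z)=1$ if $z\ge0$ and $\mathbf I(z)=0$ otherwise. The first coordinate vector is $e_1$ and the identity matrix is $I$. The symmetric $n\times n$ matrices are denoted $\Sym^n$, with Frobenius inner product $\ip{\cdot}{\cdot}$ and semidefinite order $\succeq$. The continuous functions on a compact set $X$, with the uniform norm, form the space $\mcl C(X)$. For $P\succeq0$ in $\Sym^{n_P}$ and $u,v\in L_2(Y;\R^{n_P})$, we write
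\[
\ip{u}{v}_P:=\int_Y u(z)^TPv(z)\,dz,\qquad \norm{u}_P^2:=\ip{u}{u}_P .
\]

\section{Kernels Parameterized by Positive Matrices}\label{sec:framework}

In this section, we recall the universal property and the sets of kernels studied in TCP.

\begin{defn}\label{def:universal}
A continuous kernel $k$ on a compact metric space $X$ is \textbf{universal} if $k(x,y)=\ip{\Phi(x)}{\Phi(y)}_{\mcl W}$ for some Hilbert space $\mcl W$ and map $\Phi:X\to\mcl W$ such that
\[
\mcl H:=\{x\mapsto\ip{v}{\Phi(x)}_{\mcl W}\;:\;v\in\mcl W\}
\]
is dense in $\mcl C(X)$.
\end{defn}

The space $\mcl H$ is the RKHS of $k$, whichever feature map $\Phi$ is used \citep[Theorem~4.21]{steinwart}.

Now let $X$ and $Y$ be compact subsets of Euclidean space, and let $N:Y\times X\to\R^{n_P}$ be bounded and measurable. Each $P\succeq0$ defines a \emph{Generalized kernel}
\begin{equation}\label{eq:kernel}
k_P(x,y):=\int_Y N(z,x)^TPN(z,y)\,dz=\ip{\Phi(x)}{\Phi(y)}_P,\qquad \Phi(x):=N(\cdot,x).
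\end{equation}
The \emph{Tessellated kernels} of degree $d\ge0$ arise from $X,Y\subset\R^n$ and
\begin{equation}\label{eq:N}
N(z,x)=\begin{bmatrix}Z_d(z,x)\,\mathbf I(z-x)\\ Z_d(z,x)\,(1-\mathbf I(z-x))\end{bmatrix},
\end{equation}
where $Z_d$ lists the monomials in $(z,x)$ of degree at most $d$. We list the constant monomial first, so that $e_1^TN(z,x)=\mathbf I(z-x)$.

\section{Tessellated Kernels are Universal}\label{sec:universal}

We can now prove Theorem~15 of TCP directly from the definitions.

\begin{thm}\label{thm:universal}
Let $a,b,\delta\in\R^n$ with $a<b$ and $\delta>0$, and set $X=[a,b]$ and $Y=[a-\delta,b+\delta]$. For every $d\ge0$ and every $P\succ0$, the kernel $k_P$ given by Eqns.~\eqref{eq:kernel} and~\eqref{eq:N} is universal on $X$.
\end{thm}

\begin{proof}
The function $N$ is bounded, and $N(z,\cdot)$ is continuous at $x$ unless $z_i=x_i$ for some $i$. For fixed $x$ these $z$ form a null set, so $k_P$ is continuous by dominated convergence.

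Take $\mcl W=L_2(Y;\R^{n_P})$ with inner product $\ip{\cdot}{\cdot}_P$, and $\Phi$ as in Eqn.~\eqref{eq:kernel}. Let $c=b+\delta$ and $\omega(x)=\prod_{i=1}^n(c_i-x_i)$. Given a polynomial $p$, set $g=(-1)^n\partial_1\cdots\partial_n(\omega p)$. Then for all $x\in X$,
\[
\ip{gP^{-1}e_1}{\Phi(x)}_P=\int_Y g(z)\,\mathbf I(z-x)\,dz=\int_{[x,c]}g(z)\,dz=\omega(x)p(x).
\]
The last equality is the fundamental theorem of calculus in each variable, since $\omega p$ vanishes at every vertex of $[x,c]$ other than $x$. Hence $\omega p\in\mcl H$.

Finally, let $f\in\mcl C(X)$. Since $\omega>0$ on $X$, the Weierstrass theorem gives polynomials $p_j\to f/\omega$ uniformly on $X$. Then $\omega p_j\to f$ uniformly, so $\mcl H$ is dense.
\end{proof}

\paragraph{Note:} Density was deduced from one entry of $N$. The proof therefore applies to any bounded measurable basis that includes $\mathbf I(z-x)$ and yields a continuous kernel. However, $P\succ0$ cannot be relaxed to $P\succeq0$: if $d=0$ and all four entries of $P$ equal $1$, then $k_P$ is constant.

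\section{Convergence of the Frank-Wolfe Algorithm for Generalized Kernel Learning}\label{sec:fw}

In this section, we return to an arbitrary basis $N$. We first recall the algorithm and show that it need not converge. We then bound the progress made in one step, and derive two rates from this bound.

\subsection{The Minimax Problem and the Algorithm}

Fix data $\{(x_i,y_i)\}_{i=1}^m$ and $C>0$. For classification, where $y_i=\pm1$, let
\[
\mcl Y=\Bigl\{\alpha\in[0,C]^m:\sum\nolimits_i y_i\alpha_i=0\Bigr\},\qquad \kappa(\alpha)=\sum\nolimits_i\alpha_i,\qquad u_\alpha=\sum\nolimits_i y_i\alpha_i\Phi(x_i).
\]
For regression with tolerance $\epsilon\ge0$, let
\[
\mcl Y=\Bigl\{\alpha\in[-C,C]^m:\sum\nolimits_i\alpha_i=0\Bigr\},\quad \kappa(\alpha)=\sum\nolimits_i(y_i\alpha_i-\epsilon|\alpha_i|),\quad u_\alpha=\sum\nolimits_i\alpha_i\Phi(x_i).
\]
In both cases $\mcl Y$ is compact and convex, $\kappa$ is concave, and $u_\alpha$ is linear in $\alpha$. With $\mcl X:=\{P\succeq0:\tr P=n_P\}$, define
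\[
\phi(\alpha,P):=\kappa(\alpha)-\tfrac12\norm{u_\alpha}_P^2,\qquad F(P):=\max_{\alpha\in\mcl Y}\phi(\alpha,P),\qquad F^*:=\min_{P\in\mcl X}F(P).
\]
In the notation of TCP, $F$ is $OPT\_A$ and $F^*$ is $OPT_P$. Their Algorithm~2 starts at $P_0=I$ and repeats the following steps.
\begin{description}
\item[Step 1a.] Choose $\alpha_t$ maximizing $\phi(\cdot,P_t)$ over $\mcl Y$.
\item[Step 1b.] Choose a rank-one $S_t$ minimizing $\phi(\alpha_t,\cdot)$ over $\mcl X$. That is, $S_t=n_Pvv^T$, where $v$ is a unit eigenvector for the largest eigenvalue of $\int_Yu_{\alpha_t}u_{\alpha_t}^T\,dz$.
\item[Step 2.] Choose $\gamma_t$ minimizing $F((1-\gamma)P_t+\gamma S_t)$ over $\gamma\in[0,1]$.
\item[Step 3.] Set $P_{t+1}=(1-\gamma_t)P_t+\gamma_tS_t$.
\end{description}
We denote the error by $h_t:=F(P_t)-F^*$. Theorem~10 of TCP asserts that $h_t=O(1/t)$. The following proposition, proved in Appendix~\ref{app:example}, shows that a further hypothesis is needed.

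\begin{prop}\label{prop:example}
There is a classification problem with $m=5$, $n_P=3$ and $C=1$ for which $h_t\ge 9/98$ for all $t\ge1$, however ties are broken in Steps 1a, 1b and 2.
\end{prop}

The argument in TCP treats differentiability of $F$ only at positive definite matrices, whereas the line search can land on a singular one. In addition, the rate it quotes from \citet{jaggi} requires a finite curvature constant, which differentiability alone does not supply.

\subsection{A Bound for One Step}

Let $M:=\max\{\norm{u_\alpha}_P^2:\alpha\in\mcl Y,\ P\in\mcl X\}$. All values of $F$ on $\mcl X$ lie between $\max_{\mcl Y}\kappa-M/2$ and $\max_{\mcl Y}\kappa$, so $0\le h_t\le M/2$. Let $K(P):=[k_P(x_i,x_j)]_{i,j=1}^m$ be the kernel matrix. The map $K$ is linear and preserves the semidefinite order. Both of our rates follow from the next lemma.

\begin{lem}\label{lem:step}
Let $P\in\mcl X$, let $\alpha$ maximize $\phi(\cdot,P)$ over $\mcl Y$, and let $S$ minimize $\phi(\alpha,\cdot)$ over $\mcl X$. Let $Q=(1-\gamma)P+\gamma S$ with $\gamma\in[0,1]$. If $K(P)\preceq\ell_1K(Q)$ and $K(S)\preceq\ell_2K(Q)$ for some $\ell_1,\ell_2\ge0$, then
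\[
F(Q)-F^*\le(1-\gamma)(F(P)-F^*)+M\gamma^2(\ell_1+\ell_2).
\]
\end{lem}

\begin{proof}
Let $\beta$ maximize $\phi(\cdot,Q)$ and put $w=u_\beta-u_\alpha$. For $0<s\le1$, optimality of $\alpha$ and concavity of $\kappa$ give
\[
0\ge\phi(\alpha+s(\beta-\alpha),P)-\phi(\alpha,P)\ge s\bigl(\kappa(\beta)-\kappa(\alpha)-\ip{u_\alpha}{w}_P\bigr)-\tfrac{s^2}{2}\norm{w}_P^2 .
\]
Dividing by $s$ and letting $s\to0$, we find $\kappa(\beta)-\kappa(\alpha)\le\ip{u_\alpha}{w}_P$. Since $w$ is a linear combination of the $\Phi(x_i)$, we also have $\norm{w}_P^2\le\ell_1\norm{w}_Q^2$ and $\norm{w}_S^2\le\ell_2\norm{w}_Q^2$. Therefore, using the Cauchy-Schwarz inequality,
\begin{align*}
F(Q)-\phi(\alpha,Q)&=\kappa(\beta)-\kappa(\alpha)-\ip{u_\alpha}{w}_Q-\tfrac12\norm{w}_Q^2\\
&\le\gamma\bigl(\ip{u_\alpha}{w}_P-\ip{u_\alpha}{w}_S\bigr)-\tfrac12\norm{w}_Q^2\\
&\le\gamma\sqrt M\bigl(\sqrt{\ell_1}+\sqrt{\ell_2}\bigr)\norm{w}_Q-\tfrac12\norm{w}_Q^2\;\le\; M\gamma^2(\ell_1+\ell_2).
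\end{align*}
To finish, note that $\phi(\alpha,Q)=(1-\gamma)F(P)+\gamma\phi(\alpha,S)$, and that $\phi(\alpha,S)\le\phi(\alpha,P^*)\le F^*$ for any minimizer $P^*$ of $F$.
\end{proof}

\subsection{$O(1/t)$ Convergence with Line Search}

We first recover the rate claimed in TCP when the kernel matrices do not degenerate. The induction is the usual one for Frank-Wolfe methods \citep[see][]{jaggi}.

\begin{thm}\label{thm:linesearch}
Suppose that for some $\mu>0$ and $t_0\ge0$, the iterates satisfy $K(P_t)\succeq\mu K(I)$ for all $t\ge t_0$. Then
\[
h_t\le\frac{12M(1+n_P/\mu)}{t-t_0+2}\qquad\text{for all }t\ge t_0 .
\]
\end{thm}

\begin{proof}
Put $j=t-t_0$ and $L=3M(1+n_P/\mu)$. We show that $h_t\le4L/(j+2)$, which holds for $j=0$ because $h_{t_0}\le M/2$. For the inductive step, consider $Q=(1-\gamma)P_t+\gamma S_t$ with $\gamma=2/(j+3)$. Since $P_t\preceq3Q$ and $S_t\preceq n_PI$, Lemma~\ref{lem:step} applies with $\ell_1=3$ and $\ell_2=3n_P/\mu$. The line search gives $F(P_{t+1})\le F(Q)$, so
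\[
h_{t+1}\le\frac{j+1}{j+3}\cdot\frac{4L}{j+2}+\frac{4L}{(j+3)^2}\le\frac{4L}{j+3}.\qedhere
\]
\end{proof}

By compactness, the hypothesis holds if $K(P)\succ0$ at every limit point $P$ of the iterates. For Tessellated kernels, this condition allows $P$ to have rank one. It suffices that $P$ does not annihilate the jump of $N$ at any sample.

\begin{lem}\label{lem:jump}
Let $X$, $Y$ and $N$ be as in Theorem~\ref{thm:universal}, let $x_1,\dots,x_m\in X$ be distinct, and let $J_i(z)=[Z_d(z,x_i)^T,\,-Z_d(z,x_i)^T]^T$. If $P\succeq0$ and no $PJ_i$ is identically zero, then $K(P)\succ0$.
\end{lem}

\begin{proof}
Suppose $\eta^TK(P)\eta=0$ with $\eta\ne0$. Then for almost every $z\in Y$,
\[
0=P\sum\nolimits_i\eta_iN(z,x_i)=q(z)+\sum\nolimits_i\eta_iPJ_i(z)\,\mathbf I(z-x_i),
\]
where $q$ is a vector of polynomials. All the indicators vanish for $a-\delta<z<a$, so $q\equiv0$. Among the samples with $\eta_i\ne0$, choose one, $x_i$, which is minimal in the coordinatewise order. On a small box with lower corner $x_i$, only the $i$th term of the sum remains. Hence $PJ_i\equiv0$, a contradiction.
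\end{proof}

\subsection{$O(\log t/t)$ Convergence for Every Problem}

Nondegeneracy can be dropped if Step~2 is replaced by an open-loop schedule of the kind introduced by \citet{dunn}. We control the constant $\ell_2$ on average by a telescoping determinant, a device borrowed from online learning \citep[see, e.g.,][]{hazan}.

\begin{thm}\label{thm:openloop}
Replace Step~2 by $\gamma_t=2/(t+3)$. Then for every basis $N$, every data set and every $t\ge1$, we have $P_t\succ0$ and
\[
(t+1)h_t+\sum_{j=1}^th_j\le M\bigl(5+4(n_P+1)\log(t+1)\bigr).
\]
In particular, $h_t=O(\log t/t)$ and $\liminf_{t\to\infty}t\,h_t\le4(n_P+1)M$.
\end{thm}

\begin{proof}
Since every $\gamma_j<1$, all iterates are positive definite. At step $j$, Lemma~\ref{lem:step} applies with $\ell_1=1/(1-\gamma_j)$ and $\ell_2=\tr(P_{j+1}^{-1}S_j)$, because $P_j\preceq\ell_1P_{j+1}$ and $S_j\preceq\ell_2P_{j+1}$. Writing $\theta_j=\gamma_j\tr(P_{j+1}^{-1}S_j)$ and multiplying by $j+3$, we obtain
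\begin{equation}\label{eq:recursion}
(j+3)h_{j+1}\le(j+1)h_j+\frac{4M}{j+1}+2M\theta_j .
\end{equation}
As $S_j$ has rank one,
\[
(1-\gamma_j)^{n_P}\det P_j=\det(P_{j+1}-\gamma_jS_j)=(1-\theta_j)\det P_{j+1},
\]
and in particular $\theta_j<1$. Now $\det P_0=1$, while $\det P_t\le1$ by the inequality of arithmetic and geometric means. Hence
\[
\exp\Bigl(-\sum_{j<t}\theta_j\Bigr)\ge\prod_{j<t}(1-\theta_j)\ge\prod_{j<t}(1-\gamma_j)^{n_P}=\Bigl(\frac{2}{(t+1)(t+2)}\Bigr)^{n_P}\ge(t+1)^{-2n_P}.
\]
Thus $\sum_{j<t}\theta_j\le2n_P\log(t+1)$. Summing Eqn.~\eqref{eq:recursion} over $0\le j<t$, and using $h_0\le M/2$ and $\sum_{j<t}1/(j+1)\le1+\log(t+1)$, gives the stated inequality. Its first term yields the $O(\log t/t)$ rate, and comparing its second term with the harmonic series yields the bound on the lower limit.
\end{proof}

For Tessellated kernels, Theorem~\ref{thm:universal} shows in addition that every iterate of this variant defines a universal kernel.

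\section{Conclusion}

We have proved that Tessellated kernels with a positive definite parameter are universal by writing down a dense set of functions in their RKHS. This establishes the universality theorem of TCP in full, without triangle functions or results on products and sums of kernels. We have also shown that the $O(1/t)$ theorem of TCP fails for Generalized kernels. That rate holds when the kernel matrices stay nondegenerate, and it holds up to a logarithm for all problems when a fixed step schedule is used. Our counterexample does not use a Tessellated basis. We have not determined whether the hypothesis of Theorem~\ref{thm:linesearch} can be dropped for that basis, or whether the logarithm in Theorem~\ref{thm:openloop} is necessary.

\appendix

\section{A Problem on Which the Line Search Stalls}\label{app:example}

In this appendix, we prove Proposition~\ref{prop:example}. The construction uses the familiar description of a support vector machine by nearest points of convex hulls \citep{bennett}.

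\begin{proof}[Proof of Proposition~\ref{prop:example}]
The positive semidefinite members of the affine plane
\[
\mcl A=\{A\in\Sym^2:5A_{11}+A_{22}=7\}
\]
form a bounded set. Choose $A_1,A_2,A_3\in\mcl A$ whose convex hull contains this set, and define the following matrices in $\Sym^3$:
\[
\Xi_j=\diag(1,A_j)\ \ (j=1,2,3),\qquad\Xi_4=\diag(2,0,0),\qquad\Xi_5=0 .
\]
Let $\Pi$ be the convex hull of $\Xi_1,\dots,\Xi_4$, and let $W=\diag(7,5,1)$. Then $\ip{W}{\xi}=14$ for all $\xi\in\Pi$, and $\Pi$ contains $\diag(1,A)$ for every positive semidefinite $A\in\mcl A$.

Take $X=[1,5]$, $Y=[0,3]$, $x_j=j$, labels $y=(1,1,1,1,-1)$ and $C=1$. For $i=1,2,3$ and $z\in[i-1,i)$, let $N(z,x_j)$ be the $i$th column of $\Xi_j$. Set $N=0$ elsewhere. A vector $\alpha\ge0$ is feasible exactly when $\alpha_1+\dots+\alpha_4=\alpha_5=:r\le1$. In that case $\sum_{j\le4}\alpha_j\Xi_j=r\xi$ for some $\xi\in\Pi$, and
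\[
\kappa(\alpha)=2r,\qquad\int_Yu_\alpha u_\alpha^T\,dz=r^2\xi^2 .
\]
Every pair $(r,\xi)\in[0,1]\times\Pi$ arises in this way. Therefore
\[
F(P)=\max_{0\le r\le1}\bigl(2r-\tfrac12r^2\rho(P)\bigr),\qquad\text{where}\quad\rho(P):=\min_{\xi\in\Pi}\tr(\xi P\xi).
\]
Thus $F$ is a strictly decreasing function of $\rho$, equal to $2/\rho$ when $\rho\ge2$, and the line search maximizes $\rho$. Moreover, any maximizing $\alpha$ has $r>0$, and its $\xi$ attains $\rho(P)$.

Let $E=\diag(3,0,0)$. The first rows of the matrices in $\Pi$ are the vectors $(s,0,0)$ with $1\le s\le2$, so $\rho(E)=3$ and $F(E)=2/3$.

\medskip\noindent\emph{The first step lands on $E$.} The matrix $B=\diag(1,\frac{35}{26},\frac7{26})$ belongs to $\Pi$, and so does
\[
\tfrac{23}{75}\,\Xi_4+\tfrac{52}{75}\,B=\tfrac{14}{75}\,W .
\]
This is the unique point of least Frobenius norm on the hyperplane $\ip{W}{\xi}=14$, so it is the only $\xi$ attaining $\rho(I)$. The matrix in Step~1b is then a positive multiple of $W^2$, which forces $S_0=E$. Since $\tr(B^2)=75/26$ and $\tr(BEB)=3$,
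\[
\rho((1-\gamma)I+\gamma E)\le\tfrac{75}{26}(1-\gamma)+3\gamma<3\qquad\text{for }0\le\gamma<1 .
\]
Hence $\gamma_0=1$ and $P_1=E$.

\medskip\noindent\emph{No step leaves $E$.} Let $S=3vv^T$ for any unit vector $v=(v_1,v_2,v_3)^T$. Choose a nonzero $\zeta\in\R^2$ orthogonal to $(v_2,v_3)^T$, scaled so that $\zeta\zeta^T\in\mcl A$. Then $\xi=\diag(1,\zeta\zeta^T)$ lies in $\Pi$, with $\tr(\xi E\xi)=3$ and $\tr(\xi S\xi)=3v_1^2$. Consequently,
\[
\rho((1-\gamma)E+\gamma S)\le3-3\gamma(1-v_1^2).
\]
The right side is less than $\rho(E)$ unless $\gamma=0$ or $S=E$. Hence $P_t=E$ for all $t\ge1$.

\medskip\noindent\emph{The matrix $E$ is not optimal.} For every $\xi\in\Pi$, the Cauchy-Schwarz inequality gives
\[
14^2=\ip{W^{1/2}}{W^{1/2}\xi}^2\le13\,\tr(\xi W\xi).
\]
So the feasible matrix $\frac3{13}W$ satisfies $\rho(\frac3{13}W)\ge3(14/13)^2$. It follows that $F^*\le\frac23(13/14)^2$, and for all $t\ge1$,
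\[
h_t\ge\frac23\Bigl(1-\frac{169}{196}\Bigr)=\frac9{98}.\qedhere
\]
\end{proof}

\end{document}
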